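\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PX}{P_{\mathcal X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bi}{\mathbf i}

\title{Pairwise Ranking with Graded Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Shi derived learning rates for Gaussian ranking estimators in terms of a Tsybakov noise exponent $q$, a margin-noise exponent $\beta$ and a box-counting dimension $\varrho$. We show that the room for improving these rates depends on the number $L$ of values that the label takes. For $L\le5$ and every $q$ that can occur, the minimax excess ranking risk is of order
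$n^{-\beta(q+1)/(\beta(q+2-\kappa)+\varrho(q+1))}$,
where $\kappa=q/2$ for two or three grades and $\kappa=(q-1)_+/2$ for four or five. Their hinge loss estimator, retuned, attains this rate up to a logarithmic factor. The number of grades also limits the noise exponent: $q\le(\lfloor L/2\rfloor+1)/2$ on every input space. Three grades allow exactly $q\le1$, whereas four grades allow every $q<5/4$. The proofs represent conditional label distributions as points of a Heisenberg group.
\end{abstract}

\section{Introduction}

Ranking data often carry labels from a short ordered scale. An item is clicked or ignored, a document receives a relevance grade, a film receives one to five stars. This paper asks how the length of the scale affects the best possible learning rate.

Let $\X\subset[0,1]^d$ be compact, let $L\ge2$, and let $P$ be a distribution on $\X\times\{1,\dots,L\}$ with marginal $\PX$. Fix a Borel version $p:\X\to\Sigma_L$ of the conditional law of the label, where $\Sigma_L\subset\R^L$ is the probability simplex. Put
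\[
\omega(p,p'):=\sum_{k,l=1}^L\sgn(k-l)\,p_kp'_l,\qquad D(x,x'):=\omega(p(x),p(x')).
\]
For independent copies $(X,Y)$ and $(X',Y')$ we have $D(x,x')=P(Y>Y'\mid x,x')-P(Y<Y'\mid x,x')$. A \emph{ranking rule} $f$ places $x$ above $x'$ when $f(x,x')\ge0$. Its \emph{excess ranking risk} is its probability of misordering a pair minus the least possible such probability:
\begin{equation}\label{risk}
\mathcal E(f)=\int_{\{D>0,\,f<0\}\cup\{D<0,\,f\ge0\}}|D|\,d\PX^2 .
\end{equation}

Let $k^\sigma(x,y):=\exp(-|x-y|^2/\sigma^2)$, where $|\cdot|$ is the Euclidean norm, and let $\mathcal H_{K^\sigma}$ be the reproducing kernel Hilbert space of
\[
K^\sigma((x,x'),(y,y')):=\tfrac12k^\sigma(x,y)k^\sigma(x',y')-\tfrac12k^\sigma(x',y)k^\sigma(x,y').
\]
Given an i.i.d.\ sample $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$, Lei and Shi \cite{LS} study the estimator
\begin{equation}\label{fz}
f_{\mathbf z}:=\mathop{\arg\min}_{f\in\mathcal H_{K^\sigma}}\ \frac1{n(n-1)}\sum_{i\ne j}\bigl(1-\sgn(Y_i-Y_j)f(X_i,X_j)\bigr)_++\lambda\|f\|_{K^\sigma}^2 .
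\end{equation}
Under the three assumptions recalled in Section \ref{main}, their Theorem 3 gives the rate
\begin{equation}\label{LSrate}
n^{-\frac{\beta(q+1)}{\beta(q+2)+2\varrho(q+1)}}\log^{2d+1}n
\end{equation}
for any set of real labels. One of these assumptions, Tsybakov's condition, is borrowed from classification, where the regression function is unconstrained. In ranking, $D$ is built from a skew-symmetric form of rank at most $L$. If many objects are nearly tied with one given object, this structure can force them to be nearly tied with one another. We obtain three consequences.

\begin{itemize}
\item The noise exponent cannot exceed $(\lfloor L/2\rfloor+1)/2$. For five-star ratings this gives $q\le3/2$ in every dimension. We also construct four-grade distributions with any $q<5/4$, although $q>1$ is impossible with three grades (Theorem \ref{T1}).
\item We determine the minimax rate for $L\le5$ at every noise exponent that can occur. For $L\le3$ it is polynomially faster than the corresponding classification rate. For $L=4,5$ it equals the classification rate up to $q=1$ and is polynomially faster beyond that point. The estimator \eqref{fz} attains it up to a logarithmic factor (Theorems \ref{T2} and \ref{T3}).
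\item For $L\le5$ we find the exact extent to which Tsybakov's condition implies the pointwise low noise condition of bipartite ranking. We also find the best exponent in the variance bound used in \cite{LS} (Theorem \ref{T4}).
\end{itemize}

Section \ref{main} states the results and Section \ref{related} relates them to earlier work. Section \ref{exponent} treats the noise exponent. Section \ref{rates} proves the upper and lower bounds on the rates and ends with a comparison of noise conditions.

\section{Main Results}\label{main}

Fix $q,\beta>0$ and $0<\varrho\le d$. The following conditions are Assumptions 4--6 of \cite{LS}, written with one common constant $A$.

\begin{assumption}[TN($q$)]\label{A1}
$\PX^2(|D|\le s)\le As^q$ for all $s>0$.
\end{assumption}

If $D(x,x')\ne0$, let $\Delta(x,x')$ be the distance from $(x,x')$ to the set of points of $\X^2$ where $\sgn D$ takes a different value. If $D(x,x')=0$, let $\Delta(x,x')=0$.

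\begin{assumption}\label{A2}
$\int_{\{\Delta<s\}}|D|\,d\PX^2\le As^\beta$ for all $s>0$.
\end{assumption}

\begin{assumption}\label{A3}
For all $0<s\le1$, the covering number satisfies $\mathcal N(\X,\|\cdot\|_\infty,s)\le As^{-\varrho}$.
\end{assumption}

Let $\mathcal P_L(A)$ be the class of all problems $(\X,\PX,p)$ with $L$ grades that satisfy these assumptions, and let $\mathcal P_L:=\bigcup_A\mathcal P_L(A)$. Grades may be left unused, so the classes increase with $L$. Put $\gamma:=\beta/(q+1)$. Splitting at $|D|=h^\gamma$ shows that every problem in $\mathcal P_L(A)$ satisfies
\begin{equation}\label{boundary}
\PX^2(\Delta<h)\le 2Ah^{\gamma q},\qquad h>0 .
\end{equation}
Since $D(x,x)=0$, we have $\Delta(x,x')\le|x-x'|$. By Assumption \ref{A3} and the Cauchy--Schwarz inequality, the left side of \eqref{boundary} is therefore at least a constant times $h^\varrho$ for $h\le1$. Hence $\mathcal P_L$ is empty unless $\gamma q\le\varrho$. We assume throughout that
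\begin{equation}\label{compat}
\gamma q\le\varrho\qquad\text{and}\qquad\gamma q<d .
\end{equation}
The second inequality only removes the case $\gamma q=\varrho=d$.

Our first result describes which noise exponents can occur.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] If a distribution with $L$ grades satisfies Assumption \ref{A1}, then $q\le(\lfloor L/2\rfloor+1)/2$.
\item[(ii)] The class $\mathcal P_L$ is nonempty in each of the following cases: $q\le1$; $L\ge4$ and $q<5/4$; $q\le c_0L^{1/3}/\log L$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

To state the rates, define
\begin{equation}\label{kappa}
\kappa:=\begin{cases}q/2,&L=2,3,\\ (q-1)_+/2,&L=4,5,\\ 0,&L\ge6,\end{cases}
\qquad h_n:=n^{-\frac1{\gamma(q+2-\kappa)+\varrho}},
\end{equation}
and
\[
r_n:=h_n^\beta=n^{-\frac{\beta(q+1)}{\beta(q+2-\kappa)+\varrho(q+1)}} .
\]
By Theorem \ref{T1}, $\kappa\le1/2$ whenever Assumption \ref{A1} can hold.

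\begin{theorem}\label{T2}
There is a constant $C=C(L,q,\beta,\varrho,d,A)$ such that the following hold for all $n\ge2$ and all problems in $\mathcal P_L(A)$.
\begin{enumerate}
\item[(i)] The estimator \eqref{fz} with any $\lambda\ge1$ and $\sigma=h_n/\sqrt{8\log n}$ satisfies
$\E\,\mathcal E(f_{\mathbf z})\le Cr_n\log^{3d/2}n$.
\item[(ii)] A histogram rule $\hat f$ with cells of diameter $h_n$ satisfies $\E\,\mathcal E(\hat f)\le Cr_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Suppose either that $L\le5$ and $\mathcal P_L\ne\emptyset$, or that $L\ge6$ and $\mathcal P_{L-2}\ne\emptyset$. Then there are $A_0,c>0$, independent of $n$, such that for all $A\ge A_0$ and $n\ge2$,
\[
\inf_{\hat f}\ \sup_{\mathcal P_L(A)}\E\,\mathcal E(\hat f)\ge c\,r_n .
\]
The infimum is over all estimators, including those that are given $\X$ and $\PX$.
\end{theorem}

\begin{remark}
Take $q=1$ and $\beta=2\varrho$ with $\varrho<d$. Then \eqref{LSrate} is $n^{-2/5}$ up to logarithms. The minimax rate is $n^{-1/2}$ for every $L\ge4$ and $n^{-4/7}$ for $L\le3$. By \eqref{compat} and Theorem \ref{T1}, $4/7$ is the largest exponent of $r_n$ for $L\le3$. For $L=4,5$, $1<q<5/4$ and $\gamma q=\varrho<d$, the minimax exponent is $2(q+1)/(3q+5)$, which again exceeds $1/2$.
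\end{remark}

The last theorem explains the meaning of $\kappa$. For $f:\X^2\to[-1,1]$, let
\[
Q_f(x,y):=\E\bigl[\sgn(y-Y')\,(\sgn D-f)(x,X')\bigr].
\]
This is the projection of the excess hinge loss that appears in the variance bound of \cite[Assumption 1]{LS}. Its mean is the excess hinge risk, $\E Q_f=\int|D|\,|f-\sgn D|\,d\PX^2$.

\begin{theorem}\label{T4}
Under Assumption \ref{A1} alone, there is $C=C(L,q,A)$ such that
\[
\sup_{x\in\X}\PX\bigl(|D(x,\cdot)|\le s\bigr)\le Cs^\kappa
\qquad\text{and}\qquad
\E Q_f^2\le C(\E Q_f)^{\frac{q+\kappa}{q+1}}
\]
for all $s>0$ and all measurable $f:\X^2\to[-1,1]$. Under the hypotheses of Theorem \ref{T3}, neither exponent can be increased with a constant that is uniform over $\mathcal P_L(A_0)$.
\end{theorem}

\begin{remark}
Three questions are not settled here. The first is the exact supremum of the noise exponents for $L\ge4$; for $L=4,5$ we show that it lies in $[5/4,3/2]$. Theorem \ref{T3} does not need its value, because the proof builds a hard family from an arbitrary member of the class. The second is the minimax rate for $L\ge6$ when $\mathcal P_L$ is nonempty and $\mathcal P_{L-2}$ is empty. The third is whether the small values of $\lambda$ used in \cite{LS} also give the rate $r_n$.
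\end{remark}

\section{Discussions on Related Work}\label{related}

The closest work is \cite{LS}, which gives no lower bound under its noise conditions. It proves the variance bound with exponent $q/(q+1)$, and its Subsection 5.5 observes that TN($q$) does not in general imply any pointwise low noise condition. Theorem \ref{T4} shows that both points change for short scales. The sharp variance exponent is $3q/(2q+2)$ for $L\le3$, and it is $(3q-1)/(2q+2)$ for $L=4,5$ and $q\ge1$.

With $\kappa=0$, the sequence $r_n$ is the familiar rate of binary classification. See Audibert and Tsybakov \cite{AT}, Blaschzyk and Steinwart \cite{BS} for histograms, and Hamm and Steinwart \cite{HS} for Gaussian kernels under a box-counting assumption. Our separation of boundary cells from the other cells is in the spirit of \cite{BS}. It is also known that the complexity of one variable can govern a pairwise problem; see Livni and Mansour \cite{LM} for uniform convergence and Zhou et al.\ \cite{ZH} for pairwise least squares. Our concern is the additional term $\kappa$ and its dependence on $L$.

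Cl\'emen\c con, Lugosi and Vayatis \cite{CLV} discovered that the projection of the ranking loss can have reduced variance. They, Cl\'emen\c con and Robbiano \cite{CR}, and Robbiano \cite{Ro} obtain fast rates in bipartite ranking by assuming a pointwise low noise condition, and the latter two papers give lower bounds in special cases. The restriction of the noise exponent to at most $1$ for binary labels is familiar from this work. Uematsu and Lee \cite{UL} showed that with three grades an optimal scoring function exists. This corresponds to the case $m=0$ of Lemma \ref{normal} below. We are not aware of earlier minimax exponents for this problem that change with the number of grades.

Theorem \ref{T1} is related to several geometric problems. Antonelli and Young \cite{AY} construct vertical curves in the Heisenberg group of Hausdorff dimension greater than $2$, a geometric counterpart of $q>1$. The minimal distance problem of Cohen, Pohoata and Zakharov \cite{CPZ} concerns a similar incidence function that is not skew-symmetric. The stacking and rescaling in Lemma \ref{ifs} is the analogue of Lemma 2.2 of Logunov and Zakharov \cite{LZ}. Our four-grade example applies a digit construction in the style of Ruzsa \cite{Ru} to the classical elliptic quadric over $\mathbb F_2$. The example for large $L$ uses the standard low-dimensional approximation of the greater-than matrix (cf.\ \cite{ALSV}). The upper bound on $q$ is a positive definiteness argument in the manner of Delsarte \cite{De}.

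\section{Proofs of the Bounds on the Noise Exponent}\label{exponent}

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the scale parameters $h,r,s,t$, unless a scale has been fixed as part of a construction.

\subsection{A Normal Form for Graded Labels}

Put $m:=\lfloor L/2\rfloor-1$. The Heisenberg group $\HH^m$ consists of the points $g=(u,v)\in\R^{2m}\times\R$, with $\HH^0=\R$. Define
\[
[u,u']:=\sum_{i=1}^m(u_{2i-1}u'_{2i}-u'_{2i-1}u_{2i}),\qquad \Omega(g,g'):=v-v'+[u,u'] .
\]
The group law is $g\cdot g':=(u+u',v+v'+[u,u'])$, and the dilations are $\delta_rg:=(ru,r^2v)$. For $g_1=(u^1,v^1)$ and $g_2=(u^2,v^2)$, direct expansion gives
\begin{equation}\label{expand}
\Omega(g_1\cdot\delta_rg,\ g_2\cdot\delta_rg')=\Omega(g_1,g_2)+r[u^1-u^2,u+u']+r^2\Omega(g,g').
\end{equation}
In particular, left translations preserve $\Omega$, and $\delta_r$ multiplies it by $r^2$.

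\begin{lemma}\label{normal}
\begin{enumerate}
\item[(i)] There are continuous maps $\Pi:\Sigma_L\to\HH^m$ and $\ell:\Sigma_L\to[1,2]$ with $\omega(p,p')=\ell(p)\ell(p')\,\Omega(\Pi p,\Pi p')$.
\item[(ii)] For each bounded $B\subset\HH^m$ there are $r>0$ and an affine map $\iota:B\to\Sigma_{2m+2}$ with $\omega(\iota g,\iota g')=r^2\Omega(g,g')$, such that all coordinates of $\iota g$ are at least $1/(4m+4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $S=(\sgn(k-l))_{k,l}$ satisfies $(Sy)_{k+1}-(Sy)_k=y_k+y_{k+1}$ and $(Sy)_1=-\sum_{k\ge2}y_k$. Its kernel is thus trivial for even $L$, and is spanned by $(1,-1,\dots,1)$ for odd $L$. So $\omega$ has rank $2m+2$.

Take $p^0,e\in\R^L$ with $\omega(p^0,e)=1$, and let $W$ be the $\omega$-orthogonal complement of their span. On $W$ the form has rank $2m$, so it equals $[u,u']$ for a linear surjection $w\mapsto u$ onto $\R^{2m}$. Each $y$ with $\omega(y,e)=1$ is uniquely of the form $p^0-ve+w$ with $w\in W$. In the coordinates $(u,v)$, the form $\omega$ becomes $\Omega$ on this hyperplane.

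For (i), take $e=(1,0,\dots,0,-1)$ and $\ell(p)=\omega(p,e)=2-p_1-p_L$, and let $\Pi p$ be the coordinates of $p/\ell(p)$. For (ii), work with $2m+2$ grades and take $e=(1,-1,\dots,1,-1)$ and $p^0$ uniform. Then $\omega(y,e)=\sum_ky_k$, and the coordinates form an affine bijection with $\HH^m$ that sends $p^0$ to $0$. Let $\iota g$ be the vector with coordinates $\delta_rg$, for small $r$.
\end{proof}

An \emph{$\HH^m$-model} is a compact set $\X_0\subset[0,1]^d$ with a probability measure $\nu_0$ and a bounded Borel map $g_0:\X_0\to\HH^m$, such that Assumptions \ref{A1}--\ref{A3} hold for some constant with $D_0(\xi,\xi'):=\Omega(g_0(\xi),g_0(\xi'))$ in place of $D$. By Lemma \ref{normal}, $\mathcal P_L\ne\emptyset$ if and only if an $\HH^m$-model exists.

\subsection{Bounding the Noise Exponent}

Let $\varphi_k(u):=L_k^{m-1}(|u|^2)e^{-|u|^2/2}$ for $m\ge1$, where $L_k^{m-1}$ is the Laguerre polynomial. We use two classical facts \cite[Chapters 1 and 2]{Th}. First, $e^{\pm i[u,u']}\varphi_k(u-u')$ is a positive multiple of the kernel of an orthogonal projection in $L_2(\R^{2m})$, namely a spectral projection of the special Hermite operator. It is therefore positive semi-definite. Second, for $|w|<1$,
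\begin{equation}\label{gen}
\sum_{k\ge0}w^k\varphi_k(u)=(1-w)^{-m}\exp\Bigl(-\frac{1+w}{1-w}\cdot\frac{|u|^2}2\Bigr).
\end{equation}
The series converges uniformly, since $|\varphi_k|\le\varphi_k(0)=\binom{k+m-1}{k}$.

\begin{lemma}\label{psd}
Let $m\ge1$, and let $\mu$ be a finite measure on $\HH^m$ with $\int|u-u'|^{-m}d\mu^2<\infty$. Then for every real $\theta$,
\[
F(\theta):=\int|u-u'|^{-m}e^{i\theta\Omega(g,g')}\,d\mu^2\ge0 .
\]
\end{lemma}

\begin{proof}
The case $\theta=0$ is clear, and a dilation reduces the other cases to $\theta=\pm1$. Put
\[
G(a):=\int e^{-a|u-u'|^2/2}e^{i\theta\Omega}\,d\mu^2,\qquad b_k:=\int\varphi_k(u-u')e^{i\theta\Omega}\,d\mu^2 .
\]
Since $e^{i\theta\Omega}=e^{i\theta v}\,\overline{e^{i\theta v'}}\,e^{i\theta[u,u']}$, we have $b_k\ge0$. For $a>1$ write $a=(1+w)/(1-w)$ with $0<w<1$. Adding \eqref{gen} at $w$ and at $-w$ gives
\[
a^{m/2}G(a)+a^{-m/2}G(1/a)=2(1-w^2)^{m/2}\sum_{k\text{ even}}w^kb_k\ge0 .
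\]
Now $|u|^{-m}=c_m\int_0^\infty a^{m/2}e^{-a|u|^2/2}\,da/a$ with $c_m>0$. By Fubini's theorem,
\[
F(\theta)=c_m\int_1^\infty\bigl(a^{m/2}G(a)+a^{-m/2}G(1/a)\bigr)\frac{da}a\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{upperq}
If a boundedly supported probability measure $\mu$ on $\HH^m$ satisfies $\mu^2(|\Omega|\le t)\le Ct^q$ for all $t>0$, then $q\le1+m/2$.
\end{proposition}

\begin{proof}
Let $\nu$ be a finite measure on $\R$ and let $0<a\le b$. Cutting $\R$ into intervals of length $a$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{oned}
\nu^2(|\zeta-\zeta'|\le b)\le5(b/a)\,\nu^2(|\zeta-\zeta'|\le a).
\end{equation}
For $m=0$, a large fixed $b$ gives $1\le Ca^{q-1}$ for small $a$, so $q\le1$.

Let $m\ge1$ and suppose that $q>1+m/2$. We first show that
\begin{equation}\label{close}
\mu^2(|u-u'|\le r,\ |\Omega|\le t)\le Ct\,r^{2q-2}\qquad\text{if }r^2\le t .
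\end{equation}
Tile $\R^{2m}$ by cubes $Q$ of side $r$ and center $u_Q$, and let $Q^*$ be the concentric cube of side $3r$. On $Q^*\times\R$ put $\zeta=v+[u,u_Q]$, and let $\nu_Q$ be the image under $\zeta$ of the restriction of $\mu$ to this set. For two points of $Q^*\times\R$,
\[
\Omega=\zeta-\zeta'+[u-u_Q,u'-u_Q]=\zeta-\zeta'+O(r^2).
\]
By \eqref{oned} and the bounded overlap of the cubes $Q^*$, the left side of \eqref{close} is at most
\[
\sum_Q\nu_Q^2(|\zeta-\zeta'|\le Ct)\le\frac{Ct}{r^2}\sum_Q\nu_Q^2(|\zeta-\zeta'|\le r^2)\le\frac{Ct}{r^2}\,\mu^2(|\Omega|\le Cr^2).
\]
This proves \eqref{close}. Letting $r\to0$ shows that $\mu^2(u=u')=0$. Summing over dyadic $r$, we obtain for all $t>0$
\[
\int_{\{|\Omega|\le t\}}|u-u'|^{-m}d\mu^2\le C\sum_{r\le\sqrt t}t\,r^{2q-2-m}+C\sum_{r>\sqrt t}t^qr^{-m}\le Ct^{q-m/2}.
\]
As $\Omega$ is bounded on the support, Lemma \ref{psd} applies. Splitting according to the integer part of $|\Omega|/t$ also gives
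\[
I(t):=\int|u-u'|^{-m}\,t^{-1}e^{-\Omega^2/t^2}d\mu^2\le Ct^{q-1-m/2},
\]
so $I(t)\to0$ as $t\to0$. On the other hand,
\[
I(t)=\frac1{2\sqrt\pi}\int_\R e^{-\theta^2t^2/4}F(\theta)\,d\theta .
\]
Since $F\ge0$, we have $I(t)\ge I(1)>0$ for $t\le1$. This is a contradiction.
\end{proof}

\subsection{Constructing Distributions with Low Noise}

We build the input spaces from trees. For sequences $\bi,\bi'$ over an alphabet of $M\ge2$ letters, let $|\bi\wedge\bi'|$ be the length of their common prefix.

\begin{lemma}\label{tree}
For $0<a<d$ there is a map $\Phi$ from the infinite sequences onto a compact subset of $[0,1]^d$ such that $|\Phi(\bi)-\Phi(\bi')|\asymp M^{-|\bi\wedge\bi'|/a}$. The image has covering numbers $O(s^{-a})$.
\end{lemma}

\begin{proof}
Since $a<d$, for large $l$ the unit cube contains $M^l$ disjoint closed cubes of side $M^{-l/a}$. Take the coding map of the resulting self-similar set, reading $l$ letters at a time.
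\end{proof}

Because $\gamma(q+1)=\beta$, Assumption \ref{A2} follows from Assumption \ref{A1} whenever
\begin{equation}\label{suff}
\Delta(x,x')<s\quad\Longrightarrow\quad|D(x,x')|\le Cs^\gamma .
\end{equation}

\begin{lemma}\label{ifs}
Let $m\ge1$ and $0<\varepsilon\le1$. Suppose that $g_i=(u^i,v^i)\in\HH^m$, $1\le i\le N$, satisfy $|u^i|\le1$, $|v^i|\le1$ and $|\Omega(g_i,g_l)|\ge\varepsilon$ for $i\ne l$. If $(32/\varepsilon)^{2q}\le N/\varepsilon$, then an $\HH^m$-model exists.
\end{lemma}

\begin{proof}
Let $r_0=\varepsilon/32$. As letters take the pairs $(i,k)$ with $1\le i\le N$ and $0\le k\le28/\varepsilon$. Their number $M$ is at least $N/\varepsilon$, so $r:=M^{-1/(2q)}\le r_0$. Define
\[
S_{i,k}(g):=(u^i,\ v^i+9kr_0^2)\cdot\delta_rg .
\]
Note that $9kr_0^2\le\varepsilon/4$. These maps are Euclidean contractions of $B:=\{|u|\le2,\ |v|\le2\}$ into itself, and $|\Omega|\le8$ on $B^2$. By \eqref{expand},
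\[
\Omega(S_{i,k}g,S_{l,k'}g')=\Omega(g_i,g_l)+9(k-k')r_0^2+r[u^i-u^l,u+u']+r^2\Omega(g,g').
\]
If $i\ne l$, the last three terms total at most $\varepsilon/4+8r_0+8r_0^2<3\varepsilon/4$ in absolute value. If $i=l$ and $k\ne k'$, the first and third terms vanish, and the second exceeds the fourth by at least $r_0^2$ in absolute value. So for distinct letters this expression has constant sign on $B^2$ and absolute value at least $r_0^2$. For equal letters it is $r^2\Omega(g,g')$.

Let $G$ be the coding map of the attractor of these contractions. We have shown that if $j=|\bi\wedge\bi'|$, then $|\Omega(G(\bi),G(\bi'))|\asymp r^{2j}$, and the sign is determined by the first $j+1$ letters of $\bi$ and $\bi'$.

Take $\Phi$ from Lemma \ref{tree} with $a=\gamma q$. Let $\X_0$ be its image, $\nu_0$ the image of the uniform measure on sequences, and $g_0=G\circ\Phi^{-1}$. Assumption \ref{A3} follows from \eqref{compat}. The event $j\ge k$ has probability $M^{-k}=r^{2kq}$, which gives Assumption \ref{A1}. A displacement smaller than $cM^{-j/a}=cr^{2j/\gamma}$ does not change the first $j+1$ letters. Hence $\Delta\ge cr^{2j/\gamma}\ge c|D_0|^{1/\gamma}$, and \eqref{suff} holds.
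\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For (i), apply Proposition \ref{upperq} to the law of $\Pi p(X)$. For (ii) we construct a model in each case.

\emph{The case $q\le1$.} Let $\rho=2^{-1/q}\le1/2$. Use Lemma \ref{tree} with $M=2$ and $a=\gamma q$, the uniform measure on $\{0,1\}^{\mathbb N}$, and $g_0(\Phi(\bi))=\sum_{k\ge1}i_k\rho^k\in\HH^0$. Distinct partial sums of length $k$ differ by at least $\rho^k$, and the tails are at most $\rho^k$. An interval of length $\rho^k$ therefore has probability $O(2^{-k})=O(\rho^{kq})$, which gives Assumption \ref{A1}. Moreover $|g_0(\xi)-g_0(\xi')|\le C|\xi-\xi'|^\gamma$, which gives \eqref{suff}.

\emph{The case $L\ge4$, $q<5/4$.} Let $T(u)=u_1^2+u_1u_2+u_2^2$ and
\[
\Gamma_1:=\bigl\{(u,v):u\in\{0,1\}^2,\ v\in\{0,1,2,3\},\ v\equiv T(u)\bmod 2\bigr\}\subset\HH^1 .
\]
This set has eight points. If two of them have $u\ne u'$, then $\Omega\equiv T(u+u')\equiv1\pmod 2$. If they are distinct and $u=u'$, then $\Omega=\pm2$. Define
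\[
\Gamma_{j+1}:=\{g\cdot\delta_2g':g\in\Gamma_1,\ g'\in\Gamma_j\}.
\]
Consider two points of $\Gamma_{j+1}$ and apply \eqref{expand} with $r=2$. If their first factors differ, then $\Omega$ is odd or congruent to $2$ modulo $4$. If the first factors agree, then $\Omega$ is four times its value at the second factors. By induction, $\Gamma_j$ consists of $8^j$ integer points with $u\in[0,2^j)^2$, and $\Omega\not\equiv0\pmod{4^j}$ for any two of them.

Reduce the coordinate $v$ modulo $4^j$ and dilate by $2^{-j-1/2}$. The resulting points satisfy the hypotheses of Lemma \ref{ifs} with $N=8^j$ and $\varepsilon=4^{-j}/2$, provided that $(64\cdot4^j)^{2q}\le2\cdot32^j$. For $q<5/4$ this holds when $j$ is large.

\emph{The case of large $L$.} Take orthonormal vectors $e_w$ indexed by the binary strings $w$ of length less than $k$. For $\bi\in\{0,1\}^k$ put
\[
a_\bi:=k^{-1/2}\sum_{j:\,i_j=1}e_{i_1\dots i_{j-1}},\qquad b_\bi:=k^{-1/2}\sum_{j:\,i_j=0}e_{i_1\dots i_{j-1}} .
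\]
These vectors have norm at most $1$. The product $\langle a_\bi,b_{\bi'}\rangle$ is $1/k$ if $\bi$ is lexicographically larger than $\bi'$, and $0$ otherwise. By the Johnson--Lindenstrauss lemma \cite{JL}, $N$ vectors of norm at most $1$ can be mapped into dimension $O(\eta^{-2}\log N)$ with all inner products changed by at most $\eta$. With $\eta=1/(4k)$ we may therefore place our vectors in $\R^m$ whenever $m\ge Ck^3$.

Let $u^\bi\in\R^{2m}$ have the image of $a_\bi/2$ as its odd coordinates and the image of $b_\bi/2$ as its even coordinates, and let $v^\bi=0$. Then $|u^\bi|\le1$ and $|[u^\bi,u^{\bi'}]|\ge1/(8k)$ for $\bi\ne\bi'$. Lemma \ref{ifs} applies when $(256k)^{2q}\le2^k$. Choosing $k$ of order $L^{1/3}$ proves the claim for large $L$. For the remaining values of $L$, the claim follows from the first case if $c_0$ is small.
\end{proof}

\section{Deriving the Minimax Learning Rates}\label{rates}

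\subsection{Bounding the Mass of Near Ties}

The next lemma is the only point at which the upper bounds use the number of grades.

\begin{lemma}\label{slab}
Let $L\le5$, so that $m\in\{0,1\}$. For every finite measure $\nu$ on $\Sigma_L$, every $p\in\Sigma_L$ and $0<s\le1$,
\[
\nu\bigl(|\omega(p,\cdot)|\le s\bigr)^2\le Cs^{-m}\,\nu^2(|\omega|\le Cs).
\]
\end{lemma}

\begin{proof}
Apply $\Pi$ and then the left translation that takes $\Pi p$ to $0$. The set on the left is mapped into $\{|u|\le C,\ |v|\le s\}$. If $m=0$, any two points of this set satisfy $|\Omega|\le2s$. If $m=1$, divide the $u$-plane into $O(1/s)$ sectors of angle at most $s$. Two points in the same sector satisfy $|[u,u']|\le Cs$, and hence $|\Omega|\le Cs$. The Cauchy--Schwarz inequality over the sectors gives the claim.
\end{proof}

We apply this lemma to local averages. Fix a problem in $\mathcal P_L(A)$ and $0<h\le1$. Let $k_1,\dots,k_N:\X\to[0,1]$ be Borel functions with $\sum_jk_j\le\Lambda$. Suppose that $k_j$ vanishes outside a set $U_j\subset\X$ of diameter at most $h$, and that $w_j:=\int k_j\,d\PX>0$. Write $k_{jl}(x,x'):=k_j(x)k_l(x')$ and
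\[
p^j:=\frac1{w_j}\int k_j\,p\,d\PX\in\Sigma_L,\qquad D_{jl}:=\omega(p^j,p^l)=\frac1{w_jw_l}\int k_{jl}D\,d\PX^2 .
\]
Call $(j,l)$ \emph{pure} if $D$ is everywhere positive or everywhere negative on $U_j\times U_l$.

\begin{lemma}\label{count}
With $t=h^\gamma$, we have $\sum_{(j,l)\text{ not pure}}\int k_{jl}|D|\,d\PX^2\le C\Lambda^2t^{q+1}$ and
\[
\sum_{j,l}w_jw_l|D_{jl}|\min\Bigl\{1,\frac1{n(w_j\wedge w_l)D_{jl}^2}\Bigr\}\le C\Lambda^2t^{q+1}+C\Lambda N\frac{t^{\kappa-1}}n .
\]
\end{lemma}

\begin{proof}
If $(j,l)$ is not pure, then $\Delta<2h$ on $U_j\times U_l$. Assumption \ref{A2} gives the first claim, and \eqref{boundary} shows that the sum of $w_jw_l$ over such pairs is at most $C\Lambda^2t^q$.

If $(j,l)$ is pure, then $|D_{jl}|$ is a weighted mean of $|D|$. When $|D_{jl}|\le s$, Markov's inequality therefore gives $w_jw_l\le2\int_{\{|D|\le2s\}}k_{jl}\,d\PX^2$. Together with Assumption \ref{A1}, these facts yield
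\begin{equation}\label{tnavg}
\sum_{(j,l):\,|D_{jl}|\le s}w_jw_l\le C\Lambda^2s^q,\qquad s\ge t .
\end{equation}
If $\kappa>0$, apply Lemma \ref{slab} to the measure with mass $w_l$ at $p^l$. If $\kappa=0$ or $s>1$, use $\sum_lw_l\le\Lambda$. In all cases,
\begin{equation}\label{naavg}
\sum_{l:\,|D_{jl}|\le s}w_l\le C\Lambda s^\kappa\qquad\text{for all $j$ and all } s\ge t .
\end{equation}
In the second sum of the lemma, the terms with $|D_{jl}|\le t$ total at most $C\Lambda^2t^{q+1}$ by \eqref{tnavg}. A term with $s<|D_{jl}|\le2s$ is at most $(w_j+w_l)/(ns)$. By \eqref{naavg} and symmetry, these terms total at most $C\Lambda Ns^{\kappa-1}/n$. Since $\kappa\le1/2$, we can sum over $s=t,2t,4t,\dots$.
\end{proof}

\subsection{Learning Rates of Gaussian Ranking Estimators}

For functions $a,b:\X\to[0,1]$ with $\PX$-integrals $\bar a,\bar b$, put
\[
U(a,b):=\frac1{n(n-1)}\sum_{i\ne j}a(X_i)b(X_j)\sgn(Y_i-Y_j).
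\]
Its mean is $\int a(x)b(x')D(x,x')\,d\PX^2$. The symmetrized kernel has second moment at most $\bar a\bar b$. Its conditional mean given $(X_1,Y_1)$ is at most $(a(X_1)\bar b+b(X_1)\bar a)/2$ in absolute value. Hoeffding's variance formula gives
\begin{equation}\label{var}
\operatorname{Var}U(a,b)\le C\,\bar a\bar b\Bigl(\frac{\bar a+\bar b}n+\frac1{n^2}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $h=h_n$ and $t=h^\gamma$. We first show that both estimators are positive multiples of $U(a_x,a_{x'})$ for suitable weights $a_x$.

For the histogram this is the definition. Let $A_j$ be the nonempty intersections of $\X$ with a grid of cubes of diameter $h$, and let $a_x$ be the indicator of the cell that contains $x$. Take $U_j=A_j$ and let $k_j$ be its indicator. Then $\Lambda=1$ and $N\le Ch^{-\varrho}$.

For \eqref{fz}, replacing $(1-y)_+$ by $1-y$ gives a smaller objective, whose unique minimizer is
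\[
f_0=\frac1{2\lambda n(n-1)}\sum_{i\ne j}\sgn(Y_i-Y_j)\,K^\sigma((X_i,X_j),\cdot).
\]
Since $\lambda\ge1$, we have $|f_0|\le1$, so the two objectives agree at $f_0$. Hence
\[
f_{\mathbf z}(x,x')=f_0(x,x')=\frac{U(a_x,a_{x'})}{2\lambda},\qquad a_x:=k^\sigma(x,\cdot).
\]
Put $R=\sqrt{2\log n}\ge1$, so that $h=2R\sigma$. Let $A_j$ be the nonempty intersections of $\X$ with a grid of cubes of diameter $\sigma/R$, and pick $x_j\in A_j$. Let $U_j=\{y\in\X:|y-x_j|\le R\sigma\}$, and let $k_j$ equal $k^\sigma(x_j,\cdot)$ on $U_j$ and $0$ elsewhere. Then we may take $\Lambda=CR^d$, and $N\le CR^{2\varrho}h^{-\varrho}$. For $x\in A_j$ and $y\in U_j$, the numbers $|x-y|^2$ and $|x_j-y|^2$ differ by at most $3\sigma^2$. For $x\in A_j$ and $y\notin U_j$, we have $|x-y|\ge(R-1/R)\sigma$.

In both cases, therefore, for every $x\in A_j$,
\begin{equation}\label{weights}
k_j\ge e^{-1}\text{ on }A_j,\qquad e^{-3}k_j\le a_x\le e^3k_j\text{ on }U_j,\qquad a_x\le e^2n^{-2}\text{ off }U_j .
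\end{equation}
Cells with $w_j=0$ are null and can be discarded.

Let $(j,l)$ be pure, let $(x,x')\in A_j\times A_l$, and suppose that $n(w_j\wedge w_l)D_{jl}^2\ge e^5$. Then $w_jw_l|D_{jl}|\ge e^{10}n^{-2}$, and \eqref{weights} gives
\[
\sgn(D_{jl})\,\E U(a_x,a_{x'})\ge e^{-6}w_jw_l|D_{jl}|-e^2n^{-2}\ge c\,w_jw_l|D_{jl}| .
\]
Also $w_j\wedge w_l\ge1/n$, so $\bar a_x\le Cw_j$ and $\bar a_{x'}\le Cw_l$. By \eqref{var}, the variance is at most $Cw_j^2w_l^2/(n(w_j\wedge w_l))$. Chebyshev's inequality yields
\[
\Pr\bigl(D(x,x')\,U(a_x,a_{x'})\le0\bigr)\le C\min\Bigl\{1,\frac1{n(w_j\wedge w_l)D_{jl}^2}\Bigr\}.
\]
After enlarging $C$, this also holds for pure pairs with $n(w_j\wedge w_l)D_{jl}^2<e^5$.

For every pair, $\int_{A_j\times A_l}|D|\,d\PX^2\le e^2\int k_{jl}|D|\,d\PX^2$. For a pure pair the right side is $e^2w_jw_l|D_{jl}|$. By \eqref{risk} and Lemma \ref{count}, the expected excess risk is at most
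\[
C\Lambda^2t^{q+1}+C\Lambda Nt^{\kappa-1}/n .
\]
The choice of $h_n$ makes $t^{q+1}=h^{-\varrho}t^{\kappa-1}/n=r_n$. This proves (ii). It also proves (i), because $R^{2d}+R^{d+2\varrho}\le C\log^{3d/2}n$.
\end{proof}

\subsection{Bounding the Minimax Risk from Below}

Assume the hypotheses of Theorem \ref{T3}. We distinguish three cases.
\begin{itemize}
\item[I.] $\kappa=0$. Then $L\ge4$ and an $\HH^{m-1}$-model exists. For $L=4,5$ this follows from Theorem \ref{T1}(ii).
\item[II.] $L\le3$. Then $\kappa=q/2$ and an $\HH^0$-model exists.
\item[III.] $L\in\{4,5\}$ and $q>1$. Then $\kappa=(q-1)/2$, $q\le3/2$, and an $\HH^1$-model exists.
\end{itemize}
Fix such a model $(\X_0,\nu_0,g_0)$. After a dilation, $|D_0|$ and all coordinates of $g_0$ are at most $1/100$ in absolute value. Let $t\le1/2$ be a power of $2$, and put
\[
h:=t^{1/\gamma},\qquad N:=\lceil h^{-\varrho}\rceil,\qquad\pi_2:=t^{q-\kappa}/4 .
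\]

\paragraph{Blocks and masses.} A \emph{block} is a translated and scaled copy of $\X_0$ that carries a multiple of the corresponding copy of $\nu_0$. The input space is a disjoint union of blocks of three kinds.
\begin{itemize}
\item There are $N$ \emph{hard} blocks, each of mass $\pi_2/N$.
\item In Cases II and III there is an \emph{anchor} of mass $\pi_1:=t^\kappa/4$. In Case II it is one block. In Case III it consists of $1/t$ blocks of equal mass, indexed by $\alpha\in\mathcal T:=\{0,t,\dots,1-t\}$.
\item One \emph{main} block carries the remaining mass. In Case I it also serves as the anchor, and $\pi_1:=1-\pi_2$.
\end{itemize}
In every case $\pi_1\asymp t^\kappa$ and $\pi_1\pi_2\asymp t^q$. In Case III we have $N\ge t^{-q}\ge1/t$ by \eqref{compat}. We can thus give each hard block $j$ a level $\alpha_j\in\mathcal T$ so that each level is used at most $2Nt$ times. In the other cases put $\alpha_j=0$.

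\paragraph{Positions.} Fix three cubes of side $1/5$ in $[0,1]^d$ at mutual distance at least $1/5$. The main block is a copy of $\X_0/5$ in the first cube. All other blocks are called \emph{small}. They are copies of $c_1h\X_0$, where $c_1$ is a small constant.

The hard blocks lie in the second cube, on a cubic grid of spacing $2c_1h$ with $\lceil N^{1/d}\rceil$ sites per side. They fit because $\varrho\le d$. The small anchor blocks lie in the third cube. In Case III, block $\alpha$ is placed at a fixed translate of $\Phi(\bi)/10$, where $\bi$ is the terminating binary expansion of $\alpha$, and $\Phi$ comes from Lemma \ref{tree} with $M=2$ and $a=\gamma<d$. If $c_1$ is small enough, all small blocks are at mutual distance at least $c_1h$, and in Case III
\begin{equation}\label{holder}
|\alpha-\alpha'|\le C|x-x'|^\gamma\qquad\text{for $x,x'$ in the anchor blocks $\alpha,\alpha'$.}
\end{equation}

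\paragraph{Labels.} Given $\theta\in\{\pm1\}^N$, we assign a point $g(x)\in\HH^m$ to the copy $x$ of $\xi\in\X_0$ by the table below. In Case I write $g_0(\xi)=(u,v)$ and $\tilde u=(1,-v,u)\in\R^{2m}$, so that $[\tilde u,\tilde u']=D_0(\xi,\xi')$. In Case II write $g_0(\xi)=v$, and in Case III write $g_0(\xi)=(a,b,v)$.
\[
\begin{array}{c|c|c|c}
&\text{main block}&\text{small anchor block}&\text{hard block }j\\\hline
\text{I}&(\tilde u,\,0)&\text{none}&(t\tilde u,\ \theta_jt)\\
\text{II}&4+v&tv&\theta_jt+tv\\
\text{III}&(a,\,b,\,4+v)&\bigl(1+a,\ \alpha(1+a)+tb,\ t(v+b)\bigr)&\bigl(ta,\ tb,\ \theta_jt(1+\alpha_j)+t^2v\bigr)
\end{array}
\]
All these points lie in a bounded set that does not depend on $t$. Let $P_\theta$ be the problem with label law $p(x)=\iota g(x)$, where $\iota$ comes from Lemma \ref{normal}(ii). Its function $D$ is a fixed positive multiple of $\Omega=\Omega(g(x),g(x'))$.

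Write $D_0=D_0(\xi,\xi')$ and $y_j=\theta_j(1+\alpha_j)$. Substitution gives the following values.
\begin{enumerate}
\item[(a)] For two points of the main block, $\Omega=D_0$. In Cases II and III, $\Omega\ge2$ when $x$ is in the main block and $x'$ is in a small block.
\item[(b)] For $x$ in hard block $j$ and $x'$ in the anchor, $|\Omega-ty_j|\le t/10$.
\item[(c)] For hard blocks $j$ and $l$, $\Omega=t(y_j-y_l)+\tau D_0$. Here $\tau=t$ in Case II and $\tau=t^2$ otherwise.
\item[(d)] For two points of the anchor, $\Omega=tD_0$ in Case II, and $\Omega=(\alpha'-\alpha)(1+a)(1+a')+tD_0$ in Case III.
\end{enumerate}
In (c) and (d), whenever the first term is nonzero, it determines the sign of $\Omega$ and its size up to a factor $2$.

\begin{lemma}\label{member}
There is $A_0$, independent of $t$ and $\theta$, such that $P_\theta\in\mathcal P_L(A_0)$.
\end{lemma}

\begin{proof}
\emph{Assumption \ref{A3}.} The main block causes no difficulty. There are $O(h^{-\varrho})$ small blocks, so for $s\le h$ they are covered by $Ch^{-\varrho}(h/s)^\varrho$ balls of radius $s$. For $h<s\le1$, the hard blocks need at most $C\max\{1,h^{d-\varrho}s^{-d}\}\le Cs^{-\varrho}$ balls. The small anchor needs $O(1)$ balls in Case II, and at most $Cs^{-\gamma}\le Cs^{-\varrho}$ in Case III.

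\emph{Assumption \ref{A1}.} We bound the mass of $\{|\Omega|\le s\}$ for each type of pair. The pairs in (a) contribute $O(s^q)$ by the properties of the model. The pairs in (b) have total mass $O(t^q)$ and satisfy $|\Omega|\ge t/2$, so they also contribute $O(s^q)$.

Call a pair of small blocks \emph{tied} if the first term in (c) or (d) is zero or absent. On such a pair $\Omega=\tau'D_0$, where $\tau'=\tau$ for hard blocks and $\tau'=t$ for anchor blocks. The tied anchor pairs have mass at most $t^q$. The tied hard pairs have mass at most $t^{2q}$, $t^q$ and $t^{q+2}\le t^{2q}$ in Cases I, II and III respectively. Each of these families thus has mass at most $(\tau')^q$, and it contributes at most $C(\tau')^q(s/\tau')^q=Cs^q$.

In Cases I and II, the other hard pairs have mass at most $t^q$ and satisfy $|\Omega|\ge t$. In Case III, the other anchor pairs contribute nothing for $s<t/2$. For $s\ge t/2$ they contribute at most
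\[
C\pi_1^2s\le Ct^{q-1}s\le Cs^q .
\]
The other hard pairs in Case III contribute nothing for $s<t^2/2$. For $s\ge t^2/2$, since $1<q\le2$, they contribute at most
\[
C\pi_2^2s/t\le Ct^qs\le Ct^{2(q-1)}s\le Cs^q .
\]

\emph{Assumption \ref{A2}.} We may assume $s\le1/5$. Suppose that $D(x,x')\ne0$ and $\Delta(x,x')<s$. Then the sign changes at some point $(\tilde x,\tilde x')$ within distance $s$, and $\tilde x,\tilde x'$ lie in the same cubes as $x,x'$. Hence pairs in the main block contribute $O(s^\beta)$, and the other pairs in (a) contribute nothing.

Consider the pairs in (b)--(d). If $s\le c_1h$, then $\tilde x,\tilde x'$ lie in the same blocks as $x,x'$, so only tied pairs contribute. Their total mass is $O(t^q)$ and $\tau'\le t$. By Assumption \ref{A2} for the model, they contribute at most $Ct^{q+1}(s/h)^\beta=Cs^\beta$.

If $s>c_1h$, then $t\le Cs^\gamma$. We verify \eqref{suff} for these pairs. All of them satisfy $|\Omega|\le Ct$, except for anchor pairs in Case III with $\alpha\ne\alpha'$. For such a pair, let $\tilde\alpha,\tilde\alpha'$ be the indices of $\tilde x,\tilde x'$. By (d), $\tilde\alpha'-\tilde\alpha$ is zero or has the sign opposite to that of $\alpha'-\alpha$. By \eqref{holder},
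\[
|\alpha-\alpha'|\le|\alpha-\tilde\alpha|+|\alpha'-\tilde\alpha'|\le Cs^\gamma .
\]
So $|\Omega|\le Cs^\gamma$ in all cases, and Assumption \ref{A1} bounds the contribution by $Cs^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use Assouad's argument \cite[Chapter 2]{Ts}. The input space and its marginal do not depend on $\theta$. For a rule $f$, let $e_j(+1)$ be the conditional probability that $f(X,X')<0$, given that $X$ is in hard block $j$ and $X'$ is in the anchor. Let $e_j(-1)=1-e_j(+1)$. By (b) and \eqref{risk}, under $P_\theta$,
\[
\mathcal E(f)\ge ct\,\frac{\pi_1\pi_2}N\sum_{j=1}^Ne_j(\theta_j).
\]
Let $\theta$ and $\theta'$ differ only in coordinate $j$. The two label laws differ only on hard block $j$, where they differ by $O(t)$. Their coordinates are bounded below by Lemma \ref{normal}(ii). Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
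\[
\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\le Cn\frac{\pi_2}Nt^2\le Cn\,t^{q+2-\kappa+\varrho/\gamma}.
\]
Choose $t$ to be a power of $2$ in $[c_2h_n^\gamma/2,\,c_2h_n^\gamma]$, with $c_2\le1/2$ so small that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. For every estimator it follows that
\[
\E_\theta\,e_j(\theta_j)+\E_{\theta'}\,e_j(\theta_j')\ge1/2 .
\]
Averaging over $\theta$ gives an expected excess risk of at least $ct\pi_1\pi_2\ge ct^{q+1}\ge cr_n$. Lemma \ref{member} completes the proof.
\end{proof}

\subsection{Comparisons of Noise Conditions}

The first inequality of Theorem \ref{T4} is the condition called NA($\kappa$) in \cite[Subsection 5.5]{LS}. The theorem therefore says that TN($q$) implies NA($q/2$) for at most three grades, and that it implies NA($(q-1)/2$) for at most five grades when $q>1$. With four or more grades and $q\le1$, it gives no uniform pointwise bound with a positive exponent.

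\begin{proof}[Proof of Theorem \ref{T4}]
The first inequality is trivial if $\kappa=0$ or $s>1$. Otherwise it follows from Lemma \ref{slab}, applied to the law of $p(X)$.

For the second, put $\mathsf e=\E Q_f$ and fix $s>0$. Let $\psi_0(x)$ be the integral of $|f-\sgn D|(x,\cdot)$ over $\{|D(x,\cdot)|\le s\}$ with respect to $\PX$. For $i\ge1$, let $\psi_i(x)$ be the same integral over $\{2^{i-1}s<|D(x,\cdot)|\le2^is\}$. Then $|Q_f(x,y)|\le\sum_{i\ge0}\psi_i(x)$, and
\[
\|\psi_i\|_\infty\le C(2^is)^\kappa,\qquad\|\psi_0\|_1\le Cs^q,\qquad\|\psi_i\|_1\le\frac{2\mathsf e}{2^is}\quad(i\ge1).
\]
We use $\|\psi_i\|_2^2\le\|\psi_i\|_\infty\|\psi_i\|_1$, Minkowski's inequality and $\kappa\le1/2$ to obtain
\[
\E Q_f^2\le Cs^{q+\kappa}+C\mathsf e\,s^{\kappa-1}.
\]
Take $s=\mathsf e^{1/(q+1)}$, or let $s\to0$ if $\mathsf e=0$.

For sharpness, consider $P_\theta$ with all $\theta_j=1$, and let $t\to0$. By (b), every $x$ in a hard block satisfies
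\[
\PX(|D(x,\cdot)|\le Ct)\ge\pi_1\ge ct^\kappa .
\]
Thus the first exponent cannot be increased. Next let $f=-\sgn D$ on the pairs that consist of one hard point and one anchor point, and let $f=\sgn D$ elsewhere. Then $\E Q_f\le Ct^{q+1}$. If $x$ is in a hard block and $y=2m+2$, then
\[
Q_f(x,y)=2P(X'\text{ is in the anchor},\ Y'<y)\ge c\pi_1 .
\]
Such points $(x,y)$ have probability at least $c\pi_2$. Hence $\E Q_f^2\ge c\pi_1^2\pi_2\ge ct^{q+\kappa}$, and the second exponent cannot be increased either.
\end{proof}

\end{document}
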